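# A SHORT PROOF OF MUKERJEE'S THEOREM ON STOCHASTIC APPROXIMATION ON A LATTICE

Claude

*Autonomous unpublished manuscript*

Mukerjee's procedure searches for a root of a regression function by observing on a lattice, next to the current root of an isotonic fit. He showed that, under a sign condition on the regression function and an integrable bound on the error tails, the observation points and estimates are almost surely eventually confined between the last lattice point with negative mean and the first with positive mean. A short proof is given which uses no martingale theory. It rests on the fact that the procedure cannot pass a point whose own observations have all their partial sums positive. The sign condition is kept, and the tail bound is relaxed to uniform integrability of the errors.

*AMS subject classification.* 62L20.
*Key words and phrases.* Stochastic approximation, isotonic regression, random walk.

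**1. Introduction.** Suppose that an experiment performed at a real level $x$ returns an observation with distribution function $H(\cdot\mid x)$ and unknown finite mean $m(x)$, and that a solution of $m(x)=\alpha$ is wanted. The recursion of Robbins and Monro [11] may call for any real level. For binary responses, the up-and-down method of Derman [4] uses only the points of a lattice, but it keeps returning to levels far from the solution. Mukerjee [9] proposed fitting a non-decreasing function to all the data and observing next at the lattice points adjacent to the root of the fit. His theorem says that, under assumptions (1) and (3) below, this procedure eventually stays between two lattice points that bracket the solution.

The main difficulty is to keep the procedure from drifting to infinity. In [9] this is done by averaging all observations on a half-line. Such an average mixes infinitely many distributions in an order that depends on the data. It therefore calls for a strong law for martingale differences with conditionally dominated tails, and for a version of that law along random subsequences. The argument then localizes to an event of probability at least $1-\epsilon$ and studies the largest point visited infinitely often. Dupač and Herkenrath [6] compare the procedure with two others, and Dupač [5] and Charamza [3] treat variants using quasi-isotonic regression. I have not seen the full texts of these three papers, so the comparisons made here are with [9].

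The proof below applies probability to one lattice point at a time. The observations at a fixed point are the steps of an ordinary random walk. If that walk is always positive, the point is a barrier which the procedure cannot cross. To the right of the root, different points are barriers independently, with probabilities bounded away from zero. Hence there are barriers arbitrarily far out, and what remains is a deterministic argument about finitely many sequences tending to $+\infty$. No lemma of [9] is used, and the only limit theorem needed is the strong law for independent, identically distributed (i.i.d.) variables.

Several ingredients are borrowed. Attaching a sequence of observations to each point in advance is standard for bandit problems [8, Section 4.6]. Lemma 1 is a form of the maximal ergodic inequality, and its proof is Garsia's [7]; see also Steele [12]. The use of the max-min formula in Lemma 2 is Mukerjee's, and the final contradiction is a shortened form of his. Oron, Azriel and Hoff [10] apply the strong law level by level to designs on a finite set of doses. Bayati et al. [2] study greedy bandit rules through random walks that never cross a given level. What I believe to be new is the use of barriers to confine Mukerjee's procedure.

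**2. Model and procedure.** Subtracting a constant from the observations and making an affine change of levels, we take $\alpha=0$ and let the lattice be the set $I$ of integers. The assumption on $m$ is that of [9].

(1) There are real numbers $\gamma\le\delta$ such that $m=0$ on $(\gamma,\delta)$, $m(\gamma)\le 0\le m(\delta)$, and

$$\sup_{x\le t}m(x)<0\quad(t<\gamma),\qquad\qquad \inf_{x\ge t}m(x)>0\quad(t>\delta).$$

Monotonicity of $m$ is not required. Put

$$d_-=\max\{d\in I: m(d)<0\},\qquad d_+=\min\{d\in I:m(d)>0\};$$

these are the points $d_m$ and $d_M$ of [9]. By (1) they exist, $d_+\ge\delta$, and

$$c=\inf\{m(d):d\in I,\ d\ge d_+\}>0 .$$

Stage 1 consists of observations at a finite, non-empty list of lattice points, which may be random. Write $y_k$ for the $k$th observation of the experiment and $x_k$ for the point where it is taken. Given the initial list and $y_1,\dots,y_{k-1}$, the observation $y_k$ has distribution $H(\cdot\mid x_k)$.

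After $n$ stages, let $\ell_n$ and $u_n$ be the smallest and largest points used. For integers $r\le s$, let $A_n(r,s)$ be the average of the observations taken so far at points of $[r,s]$. Let $m_n$ be the non-decreasing least squares fit to the data. At each point $d$ that has been used it is given by the formula [1, Chapter 1]

$$m_n(d)=\max_{r\le d}\ \min_{s\ge d}A_n(r,s). \tag{2}$$

It is extended linearly between these points, and as a constant on each side of $[\ell_n,u_n]$. The estimate $\theta_n$ is

a) $\ell_n-1$, if $m_n$ is positive everywhere;

b) $u_n+1$, if $m_n$ is negative everywhere;

c) the midpoint of the interval $\{x\in[\ell_n,u_n]:m_n(x)=0\}$, otherwise.

Stage $n+1$ takes one observation at $\lfloor\theta_n\rfloor$ and, if $\theta_n$ is not an integer, another at $\lceil\theta_n\rceil$.

**3. Asymptotic results.** Let $Z_x$ be distributed as an observation at $x$ minus its mean $m(x)$, and let $F(t)=\sup_x P[|Z_x|\ge t]$. Write $w^+=\max(w,0)$ and $w^-=\max(-w,0)$. Mukerjee assumes

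$$\lim_{t\to\infty}F(t)=0,\qquad \int_0^\infty t\,|dF(t)|<\infty. \tag{3}$$

Under (3), $F$ is integrable. Since $E(|Z_x|-a)^+\le\int_a^\infty F(t)\,dt$ for $a>0$, it follows that the errors are uniformly integrable:

$$\lim_{a\to\infty}\ \sup_{d\in I}E(|Z_d|-a)^+=0. \tag{4}$$

"Eventually" will mean for all sufficiently large values of the index.

**THEOREM.** *Assume* (1) *and* (4); *in particular,* (1) *and* (3) *suffice. Then the procedure of Section 2 satisfies*

$$P[d_-\le x_k\le d_+\ \text{eventually}]=1, \tag{A}$$

$$P[d_-<\theta_n<d_+\ \text{eventually}]=1. \tag{B}$$

Two lemmas precede the proof. The first concerns a single random walk, and the second involves no probability.

**LEMMA 1.** *Let $S_j=Y_1+\dots+Y_j$, where the $Y_i$ are i.i.d. and integrable. For every $K>0$,*

$$P[S_j>0\ \text{for all } j\ge1]\ \ge\ \frac{E\min(Y_1,K)}{K}.$$

PROOF. Replacing each $Y_i$ by $\min(Y_i,K)$ can only shrink the event, so assume $Y_i\le K$. The integrable variables

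$$W=\min_{1\le j\le n}S_j,\qquad V=\min_{1\le j\le n}(S_{j+1}-Y_1)$$

have the same distribution, and $Y_1-V^-\le W\le Y_1\le K$. Therefore

$$EY_1\le EW+EV^-=EW+EW^-=EW^+\le K\,P[W>0].$$

Let $n\to\infty$. ∎

For $d\in I$, let $T_n(d)$ be the sum of the observations taken at $d$ in the first $n$ stages, or $0$ if there are none.

**LEMMA 2.** *If $T_n(d)+\dots+T_n(s)>0$ for every integer $s\ge d$, then $\theta_n<d$.*

PROOF. Since $T_n(d)>0$, the point $d$ has been used. Taking $r=d$ in (2) gives $m_n(d)>0$, which excludes case b). In case a), $\theta_n<\ell_n\le d$. In case c), $m_n(\theta_n)=0<m_n(d)$, and $m_n$ is non-decreasing. ∎

PROOF OF THE THEOREM. It is enough to show that almost surely $\theta_n<d_+$ eventually. Indeed, the reflection $(x,y)\mapsto(-x,-y)$ preserves the assumptions, reflects the least squares fit and sends $\theta_n$ to $-\theta_n$, so it yields the other half of (B). The sampling rule then gives (A).

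Take independent variables $Y_{d,j}$ ($d\in I$, $j\ge1$), independent also of the initial list, where $Y_{d,j}$ has distribution $H(\cdot\mid d)$. Run the procedure with $Y_{d,j}$ as the $j$th observation at $d$. The choice of the next entry depends only on the initial list and the entries already read, and that entry has not been read before. So its conditional distribution is the one prescribed in Section 2, and the process has the correct law.

Put $S_{d,j}=Y_{d,1}+\dots+Y_{d,j}$ and $S_{d,0}=0$. Then $T_n(d)=S_{d,j}$, where $j$ is the number of observations at $d$ through stage $n$. Call $d$ a *barrier* if $S_{d,j}>0$ for all $j\ge1$.

*There are arbitrarily large barriers.* By (4), choose $a>0$ with $E(Z_d-a)^+\le c/2$ for all $d\in I$, and put $K=c+a$. For $d\ge d_+$ we have $m(d)\ge c$ and $EZ_d=0$, so

$$E\min(Y_{d,1},K)\ \ge\ c+E\min(Z_d,a)\ =\ c-E(Z_d-a)^+\ \ge\ c/2 .$$

By Lemma 1, each $d\ge d_+$ is a barrier with probability at least $c/(2K)$. These events are independent, so almost surely infinitely many occur. Also, by the strong law for i.i.d. variables, almost surely

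$$S_{d,j}\to+\infty\quad\text{as } j\to\infty,\qquad\text{for every integer } d\ge d_+. \tag{5}$$

Fix an outcome with both properties, and a barrier $b\ge\max(d_+,u_1)$.

*The procedure never passes $b$.* Suppose $u_n\le b$. If $u_n<b$, then $\theta_n\le u_n+1\le b$. If $u_n=b$, then $T_n(b)>0$ and $T_n(e)=0$ for $e>b$, so $\theta_n<b$ by Lemma 2. In either case $u_{n+1}\le b$. By induction, $u_n\le b$ and $\theta_n\le b$ for all $n$.

*Eventually $\theta_n<d_+$.* Otherwise some integer $d\in[d_+,b]$ equals $\lfloor\theta_n\rfloor$ for infinitely many $n$. Then $d$ is used infinitely often, so $T_n(d)\to+\infty$ by (5). Each of the finitely many sequences $(T_n(e))_{n\ge1}$ with $d<e\le b$ is bounded below, again by (5), and $T_n(e)=0$ for $e>b$. Hence the hypothesis of Lemma 2 holds at $d$ for all large $n$. So $\theta_n<d$ eventually, which contradicts the choice of $d$. ∎

**4. Remarks.** A) Even the i.i.d. strong law can be dispensed with. If $\mu=EY_1>0$, apply Lemma 1 to the variables $Y_i-\mu/2$ with $K$ large. This shows that $\liminf S_j/j\ge\mu/2$ with positive probability. By Kolmogorov's zero-one law the probability is one, which gives (5).

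B) The proof also bounds how far the experiment ever strays. Put $b_0=\max(d_+,u_1)$. No point $x_k$ can reach $b_0+j$ if one of $b_0,\dots,b_0+j-1$ is a barrier. Thus, under (1) and (4), with $c$ and $K$ as above,

$$P\Big[\sup_k x_k\ge b_0+j\Big]\le\Big(1-\frac{c}{2K}\Big)^{j},\qquad j\ge1 .$$

C) Condition (4) is strictly weaker than (3). For integers $d\ge3$, let $Z_d$ take each of the values $\pm d$ with probability $1/(2d\log d)$, and be $0$ otherwise. Let all other levels be free of error. Then (4) holds, but $F(d)\ge1/(d\log d)$, so $F$ is not integrable.

D) Condition (4) cannot be replaced by $\sup_d E|Z_d|<\infty$. Let $m(x)=\operatorname{sgn}x$. At each integer $d\ge1$, let an observation equal $2^{d+1}-1$ with probability $2^{-d}$, and $-1$ otherwise. Let all other levels be free of error. Then (1) holds and $E|Z_d|\le4$. Start with one observation at $1$. With probability $\prod_{d\ge1}(1-2^{-d})>0$, case b) occurs at every stage and $\theta_n=n+1\to\infty$.
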